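# Database Alignment Is Never Easier than Planted Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Database alignment and planted matching both ask for a hidden matching given a matrix of pairwise scores. In planted matching the scores are independent, whereas in database alignment scores that share a user are dependent. We prove that this dependence never helps. For every feature distribution with a density and any numbers of users, the optimal probability of exact alignment is at most that of the planted matching problem whose scores have the same marginal laws. Likewise, the conditional entropy of the matching is at least as large. These inequalities have no error terms and are best possible. They follow from a decoupling inequality for fractional moments of random permanents. We then determine, up to a sublinear term, the strongest entropy converse for database alignment that depends only on the law of the information density. As an application, we find the number of errors in the Gaussian models just below the exact alignment threshold, answering a question of Dai, Cullina and Kiyavash.

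## 1 Introduction

When two anonymized data sets describe overlapping groups of people, the correlation between a person's two records may reveal which records belong together. Limits on recovering this correspondence matter both for merging data and for judging de-anonymization attacks [21].

Database alignment is the standard model for this task. Its exact alignment threshold was found for finite alphabets in [9] and for Gaussian features in [10]. The Gaussian case is also studied as geometric planted matching, with results on almost-exact recovery [17, 24] and on an all-or-nothing transition in high dimension [25]. Other work treats non-Gaussian noise [22] and the posterior distribution in dimension one [13].

Planted matching was introduced as a tractable substitute, in which the scores of different pairs are made independent [7]. Independence permits cavity computations [23], an exact analysis of maximum likelihood for exponential weights [20], and a sharp threshold in terms of the Bhattacharyya coefficient [12]. As noted in [17], these arguments rely heavily on independence.

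Dai, Cullina and Kiyavash [11] analyzed the two Gaussian problems side by side. They obtained the same achievability bounds for both when every feature is weak, but their converse applies only to planted matching. Later work also treats the two models by parallel arguments [25]. To our knowledge, no general inequality between the two inference problems was known.

This paper proves such an inequality: among all databases with a given law of the information density, planted matching is exactly the best case. Converses may therefore be proved under independence and then applied to databases, with no condition on dimension, geometry or short cycles. We carry this out for the conditional entropy, and use the result to count errors at signal strength $2\log n+c\log\log n$, as asked in [11].

## 2 Model

### 2.1 Notation

Logarithms are natural and matrices are bold. Let $\mathcal U$ and $\mathcal V$ be finite sets of users, let $1\le n\le\min\{|\mathcal U|,|\mathcal V|\}$, and let $\mathcal M$ be the set of matchings between them with $n$ pairs. For $\mathbf F\in\mathbb R^{\mathcal U\times\mathcal V}$, write
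$$\operatorname{per}_n\mathbf F=\sum_{m\in\mathcal M}\ \prod_{(u,v)\in m}F_{u,v}.$$
The hidden matching $M$ is uniform on $\mathcal M$. The problem is *balanced* if $|\mathcal U|=|\mathcal V|=n$.

### 2.2 Correlated databases

Let $P_{XY}$ be a law on a product of standard Borel spaces, with density $L$ relative to $P_X\otimes P_Y$. Given $M$, each matched pair has features $(A(u),B(v))\sim P_{XY}$, and each unmatched user has a feature drawn from the appropriate marginal. These draws are independent.

The score matrix is $G_{u,v}=\log L(A(u),B(v))$. The *spectrum* is the law $P$ of the information density $\iota=\log L(X,Y)$ under $P_{XY}$. The score of a false pair has law $Q(dg)=e^{-g}P(dg)$, with any remaining mass at $-\infty$.

**Problem setting:** The databases $A,B$ are observed, and $P_{XY}$ and $n$ are known.

### 2.3 The associated planted matching

Given $M$, let $\mathbf W$ have independent entries, with law $P$ on $M$ and law $Q$ elsewhere. Each entry of $\mathbf W$ is thus distributed like the corresponding entry of $\mathbf G$.

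**Problem setting:** The matrix $\mathbf W$ is observed, and $P$ and $n$ are known.

### 2.4 Measures of performance

Superscripts db and pm distinguish the two problems. If $p$ is the posterior distribution of $M$, Arimoto's conditional entropy [3] is
$$H_\alpha=\frac{\alpha}{1-\alpha}\log\mathbb E\|p\|_\alpha .$$
Since $\mathcal M$ is finite, this extends continuously to $\alpha=1$ and $\alpha=\infty$:

- $H_1$ is the Shannon entropy of $M$ given the observation.
- $e^{-H_\infty}$ is the optimal probability of exact alignment, attained by maximum likelihood.

In the balanced case, $\operatorname{err}(n)$ is the least expected number of misaligned users, over all rules that guess a partner for each $u\in\mathcal U$.

## 3 Results

### 3.1 Comparison

**Theorem 3.1 (Planted matching is the best case).** *For every $P_{XY}$ with a density, all sizes $|\mathcal U|,|\mathcal V|,n$, and every $\alpha\in[1/2,\infty]$,*
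$$H^{\rm db}_\alpha\ \ge\ H^{\rm pm}_\alpha .$$
*In particular,*
$$\max_{\hat M}\Pr[\hat M(A,B)=M]\le\max_{\hat M}\Pr[\hat M(\mathbf W)=M],\qquad I(M;A,B)\le I(M;\mathbf W).$$
*Moreover, $H_\alpha^{\rm pm}$ is the infimum of $H_\alpha^{\rm db}$ over all feature laws with spectrum $P$.*

Behind this theorem is an inequality for arbitrary nonnegative kernels.

**Theorem 3.2 (Decoupling).** *Let $F_{u,v}=f(X_u,Y_v,\xi_{u,v})\ge0$, where $(X_u)$, $(Y_v)$ and $(\xi_{u,v})$ are independent i.i.d. families. Let $\mathbf F'$ have i.i.d. entries with the law of $F_{u,v}$. Then*
$$\mathbb E(\operatorname{per}_n\mathbf F)^\theta\le\mathbb E(\operatorname{per}_n\mathbf F')^\theta\qquad\text{for }0<\theta\le1,$$
*and the reverse inequality holds for $1\le\theta\le2$.*

Converses on the number of errors also transfer.

**Corollary 1 (Number of errors).** *Consider the balanced case with a fixed law $P_{XY}$.*

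(a) *For $k\le n$, an estimated matching for the databases has at most $k$ errors with probability at most $n^k\exp(-H_\infty^{\rm pm})$.*

(b) *For all $n<n'$,*
$$\operatorname{err}^{\rm pm}(n)\le\frac{n}{n'-n}\,(1+2\log n')\max\{1,\operatorname{err}^{\rm db}(n')\}.$$

Theorem 3.2 is proved in Appendix A. Theorem 3.1 and Corollary 1 are proved in Appendix B.

### 3.2 Converse results

The next statement is cleanest with Poisson sizes. Let $|\mathcal U|=|M|$ be Poisson with mean $n$, and let $\mathcal V$ contain an independent Poisson number of unmatched users, with mean $\sigma n$. Write $\bar H(n,\sigma)$ for the average of $H_1$ over the sizes.

A *trial variable* is a random variable $R\ge0$ with $\mathbb ER\le1$, independent of $\iota$. Put $K=ne^{-\iota}R$ and
$$f_R(s)=\mathbb Ee^{-sR},\qquad\Lambda_R(s)=\mathbb E\big[K(1-e^{-s/K});\,K>0\big].$$
Define
$$\mathcal A_\sigma(R)=\int_0^\infty\frac{\Lambda_R-e^{-\sigma s}(1-e^{-\Lambda_R})}{s^2}\,ds,\qquad\mathcal C(R)=\int_0^\infty\frac{1-f_R+f_R\log f_R}{s^2}\,ds,$$
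and let $h_\sigma=\sup_R\{\mathcal A_\sigma(R)-\mathcal C(R)\}$. This number depends only on $\sigma$ and the law of $\iota-\log n$.

**Theorem 3.3 (The best converse from the spectrum).** *For every $P_{XY}$ with a density, $n\ge2$ and $\sigma\ge0$,*
$$\bar H^{\rm db}(n,\sigma)\ \ge\ \bar H^{\rm pm}(n,\sigma)\ \ge\ nh_\sigma .$$
*Furthermore, $\bar H^{\rm pm}(n,\sigma)\le nh_\sigma+Cn^{3/4}\log n$ for a universal constant $C$.*

One choice of $R$ gives an explicit bound.

**Corollary 2.** *Let $S\subseteq[\tau,\infty)$ and $b=\sqrt n\,\mathbb E[e^{-\iota/2};\,\iota\in S]$. Let $V$ be the variance of the probability law proportional to $e^{-g/2}1_S(g)P(dg)$. Suppose that $b^2(1-\pi^2V/\ell^2)\ge1+\eta$ for some $\ell\ge1$ and $\eta\in(0,1]$. Then, for a universal $c>0$,*
$$\bar H^{\rm db}(n,0)\ge\bar H^{\rm pm}(n,0)\ge c\,\eta^3\,b^{-1}\sqrt n\;e^{(\tau-\ell)/2}.$$

The hypothesis can be met whenever $\sqrt n\,\mathbb Ee^{-\iota/2}>1$. This is the Bhattacharyya condition of [12, 23], now applied to arbitrary databases.

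For the Gaussian models we follow [11]. Gaussian planted matching has weights $\mathcal N(\mu,1)$ on $M$ and $\mathcal N(0,1)$ elsewhere, and signal strength $\zeta=\mu^2/2$. Gaussian databases with canonical correlations $\rho_i$ have signal strength $\zeta=-\frac12\sum_i\log(1-\rho_i^2)$.

**Theorem 3.4 (Errors below the exact alignment threshold).** *Consider balanced Gaussian planted matching, or balanced Gaussian databases with $\max_i\rho_i^2=O(1/\log n)$. Let $\zeta=2\log n-\Delta$, where $\Delta\to\infty$ and $\Delta=o(\log n)$. Then $\operatorname{err}(n)$ and the expected number of errors of maximum likelihood both equal*
$$\sqrt n\,\exp\Big((1+o(1))\sqrt{\tfrac12\Delta\log n}\Big).$$

At $\zeta=2\log n+c\log\log n$ with $c<0$, the count is therefore $\sqrt n\exp\big((1+o(1))\sqrt{|c|\log n\log\log n/2}\big)$. For $c>0$, alignment is exact [11].

Theorem 3.3 and Corollary 2 are proved in Appendix C, and Theorem 3.4 in Appendix D.

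### 3.3 Interpretation and intuition

#### 3.3.1 Why dependence hurts

Take two matchings that differ along one cycle of $j$ pairs, and let $T$ be the operator with kernel $\sqrt L$. Their Bhattacharyya coefficient is $\operatorname{tr}(TT^*)^j$ for databases, as in [9]. For planted matching it is $\langle1,T1\rangle^{2j}$, which is no larger. So two given matchings are harder to tell apart in a database.

Pairwise comparisons do not control the competition among all matchings. The proof instead shows that the relevant moment of the permanent, with a suitable sign, is convex in the rule that generates one row. A feature shared along a row selects that rule at random, while independent entries use the averaged rule.

#### 3.3.2 Other consequences of decoupling

The likelihood ratio between correlated and independent data is a normalized permanent. By Theorem 3.2, their Rényi divergence of any order in $(0,2]$ is at least as large for databases. In this sense dependence helps detection while it hurts alignment.

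For a zero-one kernel, let $\theta\to0$. The size of a maximum matching in any bipartite graph sampled from a graphon is then stochastically dominated by that of the Erdős–Rényi graph with the same edge density.

For a bounded cost $c$, take $f=e^{-\beta c}$ and $\theta=\beta^{-2}$ and let $\beta\to\infty$. Independent costs then minimize the expected optimal assignment cost. This agrees with the bipartite simulations in [16].

#### 3.3.3 The role of dimension

It is conjectured in [11] that Gaussian alignment becomes easier as the dimension decreases at fixed mutual information. Lowering the dimension makes the scores more dependent. It also concentrates the spectrum, whose variance is $\sum_i\rho_i^2<2\zeta$. Theorem 3.1 does not settle the conjecture, but it shows that any advantage over Gaussian planted matching must come from the change of spectrum.

#### 3.3.4 The choice of loss

The exact inequality $\operatorname{err}^{\rm db}(n)\ge\operatorname{err}^{\rm pm}(n)$ is false in general, so some slack in Corollary 1(b) is necessary. Appendix E gives an example.

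## 4 Open questions and future work

We do not know whether Theorem 3.1 holds for $\alpha<1/2$, which corresponds to $\theta>2$. For integer $\theta$ the moment is a sum of subgraph densities, and a termwise comparison would require inequalities of Sidorenko type.

It would also be useful to bound the gap $H_1^{\rm db}-H_1^{\rm pm}$ from both sides in terms of $P_{XY}$. Finally, the proof depends on the bipartite structure, and it is unclear what should replace it for three or more databases.

## References

1. A. D. Alexandrov. On the theory of mixed volumes of convex bodies IV. *Mat. Sbornik*, 1938.
2. N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant. Log-concave polynomials II. *STOC*, 2019.
3. S. Arimoto. Information measures and capacity of order α for discrete memoryless channels. *Topics in Information Theory*, 1977.
4. J. Barbier, N. Macris. The adaptive interpolation method. *Probab. Theory Related Fields*, 2019.
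5. C. Berg, J. P. R. Christensen, P. Ressel. *Harmonic Analysis on Semigroups*. Springer, 1984.
6. P. Brändén, J. Huh. Lorentzian polynomials. *Ann. of Math.*, 2020.
7. M. Chertkov, L. Kroc, F. Krzakala, M. Vergassola, L. Zdeborová. Inference in particle tracking experiments by passing messages between images. *PNAS*, 2010.
8. A. Coja-Oghlan, F. Krzakala, W. Perkins, L. Zdeborová. Information-theoretic thresholds from the cavity method. *Adv. Math.*, 2018.
9. D. Cullina, P. Mittal, N. Kiyavash. Fundamental limits of database alignment. arXiv:1805.03829.
10. O. E. Dai, D. Cullina, N. Kiyavash. Database alignment with Gaussian features. arXiv:1903.01422.
11. O. E. Dai, D. Cullina, N. Kiyavash. Gaussian database alignment and Gaussian planted matching. arXiv:2307.02459.
12. J. Ding, Y. Wu, J. Xu, D. Yang. The planted matching problem: sharp threshold and infinite-order phase transition. arXiv:2103.09383.
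13. Z. Fan, T. L. H. Wee, K. Y. Yang. Bayesian inference of planted matchings: local posterior approximation and infinite-volume limit. arXiv:2603.08542.
14. F. Guerra. Broken replica symmetry bounds in the mean field spin glass model. *Comm. Math. Phys.*, 2003.
15. O. J. Heilmann, E. H. Lieb. Theory of monomer-dimer systems. *Comm. Math. Phys.*, 1972.
16. J. Houdayer, J. H. Boutet de Monvel, O. C. Martin. Comparing mean field and Euclidean matching problems. arXiv:cond-mat/9803195.
17. D. Kunisky, J. Niles-Weed. Strong recovery of geometric planted matchings. arXiv:2107.05567.
18. G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
19. J. H. van Lint. Notes on Egoritsjev's proof of the van der Waerden conjecture. *Linear Algebra Appl.*, 1981.
20. M. Moharrami, C. Moore, J. Xu. The planted matching problem: phase transitions and exact results. arXiv:1912.08880.
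21. A. Narayanan, V. Shmatikov. Robust de-anonymization of large sparse datasets. *IEEE S&P*, 2008.
22. L. R. Schwengber, R. I. Oliveira. Geometric planted matchings beyond the Gaussian model. arXiv:2403.17469.
23. G. Semerjian, G. Sicuro, L. Zdeborová. Recovery thresholds in the sparse planted matching problem. *Phys. Rev. E*, 2020.
24. H. Wang, Y. Wu, J. Xu, I. Yolou. Random graph matching in geometric models: the case of complete graphs. *COLT*, 2022.
25. T. L. H. Wee, K. Y. Yang, Z. Fan, C. Mao. Geometric planted matchings in high dimensions: the power of multiple views. arXiv:2607.09026.

## A The decoupling inequality

We use two classical results.

- **Alexandrov's inequality** [1, 19]. Let $c_3,\dots,c_N\in\mathbb R^N$ be nonnegative and put $\mathsf B(x,y)=\operatorname{per}(x,y,c_3,\dots,c_N)$. Then $\mathsf B(x,y)^2\ge\mathsf B(x,x)\mathsf B(y,y)$ for every real $x$ and nonnegative $y$.
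- **Schoenberg's theorem** [5, Ch. 3]. Suppose a symmetric kernel $k$ satisfies $\sum_{i,j}\gamma_i\gamma_jk(c_i,c_j)\le0$ whenever $\sum_i\gamma_i=0$. Then $e^{-tk}$ is positive semidefinite for every $t>0$.

A related argument shows that fractional powers of coefficients preserve log-concavity properties of polynomials [2, 6].

### A.1 Dependence on two columns

**Lemma 1.** *Fix a row $u$, and fix positive entries in all columns except the first two. Write these two columns as $(c,w)$ and $(c',w')$, where $w,w'\ge0$ are the entries in row $u$ and $c,c'$ are positive vectors. Then*
$$\operatorname{per}_n=Z(c)Z(c')\Big(k(c,c')+\frac w{Z(c)}+\frac{w'}{Z(c')}\Big),$$
*where $Z>0$ and $k\ge0$ are continuous, and $e^{-tk}$ is positive semidefinite for every $t>0$.*

*Proof.* Append $|\mathcal V|-n$ rows and $|\mathcal U|-n$ columns of ones, with zeros where the new rows and columns meet. The permanent of the resulting square matrix is $(|\mathcal U|-n)!\,(|\mathcal V|-n)!\operatorname{per}_n$. Hence $\operatorname{per}_n$ is a symmetric bilinear form $\mathsf B$ of the first two padded columns, and $\mathsf B$ satisfies Alexandrov's inequality.

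Let $e$ be the unit vector of row $u$, and let $\hat c$ be the padded column $(c,0)$. Since $\mathsf B(e,e)=0$, the stated formula holds with
$$Z(c)=\mathsf B(e,\hat c),\qquad k(c,c')=\frac{\mathsf B(\hat c,\hat c')}{Z(c)Z(c')}.$$
Here $Z(c)>0$, because it is $\operatorname{per}_{n-1}$ of a positive matrix with one row and one column removed (with $\operatorname{per}_0=1$).

Suppose $\sum_i\gamma_i=0$ and put $x=\sum_i\gamma_i\hat c_i/Z(c_i)$. Then $\mathsf B(e,x)=0$. Alexandrov's inequality with $y=\hat c_1+\lambda e$ gives
$$\mathsf B(x,\hat c_1)^2\ge\mathsf B(x,x)\big(\mathsf B(\hat c_1,\hat c_1)+2\lambda Z(c_1)\big)\qquad\text{for all }\lambda>0.$$
Letting $\lambda\to\infty$ shows that $\sum_{i,j}\gamma_i\gamma_jk(c_i,c_j)=\mathsf B(x,x)\le0$. Schoenberg's theorem completes the proof. ∎

### A.2 Convexity in one row

Fix $\theta\in(0,1)\cup(1,2)$ and put $\psi(z)=z^\theta/(\theta(\theta-1))$. Then $\psi''(z)=z^{\theta-2}=\Gamma(2-\theta)^{-1}\int_0^\infty e^{-tz}t^{1-\theta}dt$. Integrating twice gives, for $k,p,q\ge0$,
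$$\psi(k+p+q)-\psi(k+p)-\psi(k+q)+\psi(k)=\int_0^\infty\frac{e^{-tk}(1-e^{-tp})(1-e^{-tq})}{\Gamma(2-\theta)\,t^{1+\theta}}\,dt.\tag{1}$$

**Lemma 2.** *Let all entries lie in a compact subinterval of $(0,\infty)$. Suppose the columns carry i.i.d. labels $T_v$, and a fixed function of $T_v$ gives the entries of column $v$ outside row $u$. Given the labels, let the entries of row $u$ be independent with laws $\kappa(T_v,\cdot)$. Then $\Xi(\kappa)=\mathbb E\psi(\operatorname{per}_n)$ is a convex function of the Markov kernel $\kappa$.*

*Proof.* Let $\delta=\kappa_1-\kappa_0$ and $\kappa_s=\kappa_0+s\delta$. Then $\Xi(\kappa_s)$ is a polynomial in $s$, and it is affine if $|\mathcal V|=1$. Otherwise, by symmetry of the columns,
$$\frac{d^2}{ds^2}\Xi(\kappa_s)=|\mathcal V|(|\mathcal V|-1)\,\mathbb E\iint\psi(\operatorname{per}_n)\,\delta(T_1,dw)\,\delta(T_2,dw'),$$
where the other columns are generated using $\kappa_s$. Condition on those columns. The labels $T_1,T_2$ remain i.i.d.

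Apply Lemma 1, viewing $Z$ and $k$ as functions of the labels. By homogeneity,
$$\psi(\operatorname{per}_n)=Z(T_1)^\theta Z(T_2)^\theta\,\psi\Big(k(T_1,T_2)+\frac w{Z(T_1)}+\frac{w'}{Z(T_2)}\Big).$$
Each $\delta(T,\cdot)$ has total mass zero, so terms that omit $w$ or $w'$ integrate to zero. By (1), the conditional expectation of the double integral equals
$$\int_0^\infty\frac{\mathbb E\big[e^{-tk(T_1,T_2)}g_t(T_1)g_t(T_2)\big]}{\Gamma(2-\theta)\,t^{1+\theta}}\,dt,\qquad g_t(T)=Z(T)^\theta\!\int(1-e^{-tw/Z(T)})\,\delta(T,dw).$$
Fubini's theorem applies because $|g_t|=O(\min\{1,t\})$.

The numerator is nonnegative. Indeed, for $N$ i.i.d. labels, $\sum_{i,j}e^{-tk(T_i,T_j)}g_t(T_i)g_t(T_j)\ge0$ by Lemma 1. Take expectations, divide by $N^2$ and let $N\to\infty$. ∎

### A.3 Proof of Theorem 3.2

It suffices to treat $\min\{f,K\}+\varepsilon$ in place of $f$, and then let $\varepsilon\to0$ and $K\to\infty$. For such a kernel the cases $\theta=1,2$ follow by continuity. So we must show that $\mathbb E\psi(\operatorname{per}_n\mathbf F)\ge\mathbb E\psi(\operatorname{per}_n\mathbf F')$.

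Process the rows in order. At row $u$, replace $X_u$ by independent copies $X_{u,v}$, one for each entry. To analyze this step, condition on the features of the later rows. Let $T_v$ consist of $Y_v$ and the entries of column $v$ outside row $u$. These labels are conditionally i.i.d. and independent of $X_u$.

Let $\kappa_x(T_v,\cdot)$ be the law of $f(x,Y_v,\xi)$ given $Y_v$, and put $\bar\kappa=\mathbb E\kappa_{X_u}$. The expectation of $\psi(\operatorname{per}_n)$ is $\mathbb E\,\Xi(\kappa_{X_u})$ before the step and $\Xi(\bar\kappa)$ after it. By Lemma 2,
$$\Xi(\kappa_x)\ge\Xi(\bar\kappa)+\frac d{ds}\Xi\big(\bar\kappa+s(\kappa_x-\bar\kappa)\big)\Big|_{s=0}.$$
The last term is the integral of a fixed bounded function against $\kappa_x-\bar\kappa$, so it averages to zero over $x$. Hence no step increases the expectation.

After all rows are processed, the entries are $f(X_{u,v},Y_v,\xi_{u,v})$. Absorb $X_{u,v}$ into $\xi_{u,v}$, transpose the matrix and repeat the argument. The result has the law of $\mathbf F'$. ∎

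## B Comparison proofs

### B.1 Proof of Theorem 3.1

Let $\mathbb E_0$ denote expectation when no users are matched. Put $F_{u,v}=e^{G_{u,v}}$ for databases and $F_{u,v}=e^{W_{u,v}}$ for planted matching. In both problems, the observation given $M=m$ has density $\lambda(m)=\prod_{(u,v)\in m}F_{u,v}$ relative to the unmatched law. Therefore
$$\mathbb E\|p\|_\alpha=\frac{\mathbb E_0\|\lambda\|_\alpha}{|\mathcal M|}=\frac1{|\mathcal M|}\,\mathbb E_0\big(\operatorname{per}_n(F_{u,v}^\alpha)\big)^{1/\alpha}.\tag{2}$$

Under $\mathbb E_0$, the database matrix has the form required by Theorem 3.2, and the planted matching matrix is its i.i.d. version. Take $\theta=1/\alpha$. For $\alpha>1$, the quantity (2) is no larger for databases and $\alpha/(1-\alpha)<0$. For $1/2\le\alpha<1$, both signs reverse. The cases $\alpha=1,\infty$ follow by continuity. The same proof applies to any model whose unmatched likelihood matrix has the form $f(X_u,Y_v,\xi_{u,v})$.

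For the last claim, choose $\varphi:\mathbb R/\mathbb Z\to[0,\infty)$ such that $\log\varphi$ has law $Q$ under the uniform measure. Let $X=(i,s)$ and $Y=(j,t)$ be uniform on $\{1,\dots,N\}\times\mathbb R/\mathbb Z$. Given a table $\omega\in(\mathbb R/\mathbb Z)^{N\times N}$, put
$$L_\omega(X,Y)=\varphi(s+t+\omega_{ij}).$$
For every $\omega$, this is a joint density with uniform marginals and spectrum $P$.

Choose $\omega$ uniformly at random. Under the unmatched law, if no index repeats within either database, the scores are i.i.d. with law $Q$. The probability of a repetition tends to zero as $N\to\infty$. So does its contribution to (2), since each $\lambda(m)$ has mean one given the indices and $\|\lambda\|_\alpha\le|\mathcal M|\,\|\lambda\|_1$.

The average of (2) over $\omega$ thus converges to its planted matching value, and some table is at least as good as the average. For $\alpha=1$, replace $\|\lambda\|_\alpha$ by $\|\lambda\|_1$ times the entropy of $\lambda/\|\lambda\|_1$. ∎

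### B.2 Proof of Corollary 1

(a) As in [11], output a uniform matching among the at most $n^k$ matchings within distance $k$ of the estimate. Then apply Theorem 3.1 with $\alpha=\infty$.

(b) Let $H(j)$ be $H_1$ for the balanced problem of size $j$, and let $d_j$ be the conditional entropy of one user's partner. Revealing one pair leaves an instance of size $j-1$. Hence $H(j)=d_j+H(j-1)$ and $d_j\ge d_{j-1}$. For any distribution, $1-\max_ip_i$ is at most the entropy, so
$$\operatorname{err}(n)\le nd_n\le\frac n{n'-n}H(n').$$
In the other direction, subadditivity of entropy and Fano's inequality give
$$H(j)\le(1+2\log j)\max\{1,\operatorname{err}(j)\}.\tag{3}$$
Combine these bounds using $H^{\rm pm}(n')\le H^{\rm db}(n')$. ∎

## C Converse proofs

The first inequality of Theorem 3.3 follows from Theorem 3.1, so only planted matching needs to be analyzed. We use the interpolation method [14, 8], with an adaptive path [4] for the upper bound.

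For a nonnegative vector $a$, let
$$\mathsf S(a)=\Big(\sum_ia_i\Big)\log\sum_ia_i-\sum_ia_i\log a_i=\int_0^\infty\Big(e^{-s\sum_ia_i}-1+\sum_i(1-e^{-sa_i})\Big)\frac{ds}{s^2}.\tag{4}$$
This function is homogeneous of degree one. For two arguments, Cauchy–Schwarz gives
$$\mathsf S(a,a')=\int_0^\infty(1-e^{-sa})(1-e^{-sa'})\frac{ds}{s^2}\le2\sqrt{aa'}.$$

### C.1 The interpolating system

Assume $\sigma>0$ for now. Let $w=e^W/n$ with $W\sim Q$, so that $\mathbb Ew=1/n$. Fix a piecewise constant path of trial variables $(R_t)_{0\le t\le1}$, and let $\bar R$ have their time-averaged law. Define measures $\nu_t$, of mass at most $n$, by
$$\int g\,d\nu_t=n\,\mathbb E[R_t\,g(w/R_t);\,R_t>0].$$

Under $\mathbb Q_t$ there are Poisson$((1-t)n)$ rows and Poisson$(n)$ columns, joined by i.i.d. weights distributed as $w$. Each column has one *tag* of weight $\sigma$, and a Poisson process of further tags with intensity $\int_0^t\nu_{t'}dt'$.

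A *configuration* matches every row to a distinct column and selects one tag at each remaining column. Its weight is the product of the weights it uses. Let $Z$ be the total weight, and let $\mathcal E$ be $\mathsf S$ applied to the configuration weights. The subscript $-v$ denotes deletion of column $v$.

Put $m_t=\sigma+\int_0^t\Pr[R_{t'}>0]\,dt'$, the mean total tag weight of a column. The Mecke formula [18, Ch. 4] gives $\mathbb E_{\mathbb Q_t}Z=e^{n(m_t-1)}$. It also identifies the probability law $\mathbb P_t\propto Z\,\mathbb Q_t$ as follows:

- There are Poisson$((1-t)n)$ matched pairs, whose own edges are size-biased.
- There are Poisson$(nm_t)$ unmatched columns, whose tag collections are biased by total weight.
- All other weights and tags are as under $\mathbb Q_t$.

Write $\mathbb E_t$ for expectation under $\mathbb P_t$, and put $F(t)=\mathbb E_t[\mathcal E/Z]$. Then $F(0)=\bar H^{\rm pm}(n,\sigma)$. At $t=1$ the columns are isolated, and (4) gives $F(1)=n\mathcal A_\sigma(\bar R)$.

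Let $r_v=Z_{-v}/Z$. Then $r_v\le1/\sigma$, and $\mathbb E_t\sum_vr_v=n$ by the Mecke formula. Define
$$\phi_s(r)=\mathbb E(1-e^{-swr}),\qquad\Phi=\sum_v\phi_s(r_v),\qquad\Pi=\prod_v(1-\phi_s(r_v)).$$
With $f=f_{R_t}(s)$, put $D=e^{-\Phi}-f+f(\Phi+\log f)$. Convexity of the exponential gives $D\ge0$.

**Lemma 3 (Sum rule).**
$$\frac{\bar H^{\rm pm}(n,\sigma)}n=\mathcal A_\sigma(\bar R)-\int_0^1\mathcal C(R_t)\,dt+\int_0^1\!\!\int_0^\infty\mathbb E_t\big[D-(e^{-\Phi}-\Pi)\big]\frac{ds}{s^2}\,dt.$$

*Proof.* By the chain rule for entropy, adding a row with weights $(w_v)$ changes $\mathcal E$ to
$$\mathsf S\big((w_vZ_{-v})_v\big)+\sum_vw_v\mathcal E_{-v}.$$
Adding a tag of weight $a$ at column $v$ changes it to $\mathsf S(Z,aZ_{-v})+\mathcal E+a\mathcal E_{-v}$.

Differentiate $\mathbb E_{\mathbb Q_t}\mathcal E$ in the Poisson intensities [18, Ch. 19]. All terms are integrable: the entropy is at most the logarithm of the number of configurations, and the numbers of rows, columns and tags have all moments under $\mathbb P_t$.

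The Mecke formula gives $\mathbb E_{\mathbb Q_t}\sum_v\mathcal E_{-v}=n\,\mathbb E_{\mathbb Q_t}\mathcal E$. So $\sum_vw_v\mathcal E_{-v}$ cancels $\mathcal E$ in the mean row increment, and the terms $a\mathcal E_{-v}$ cancel the derivative of the normalization $e^{n(m_t-1)}$. What remains is
$$\frac{F'(t)}n=\mathbb E_t\Big[\sum_v\mathsf S(R_t,w_vr_v)-\mathsf S\big((w_vr_v)_v\big)\Big]=\int_0^\infty\mathbb E_t[1-\Pi-f\Phi]\,\frac{ds}{s^2},$$
where $R_t$ and the $w_v$ are independent of the system. Finally,
$$1-\Pi-f\Phi=(1-f+f\log f)-D+(e^{-\Phi}-\Pi).$$
Integrating over $t$ proves the lemma. ∎

### C.2 Lower bound in Theorem 3.3

Let $\beta=\mathbb Ee^{-\iota/2}$, so that $\mathbb E\sqrt w=\beta/\sqrt n$. With $w'$ an independent copy of $w$,
$$0\le e^{-\Phi}-\Pi\le\frac12\sum_v\phi_s(r_v)^2,\qquad\int_0^\infty\phi_s(r)^2\,\frac{ds}{s^2}=r\,\mathbb E\,\mathsf S(w,w')\le\frac{2r\beta^2}n.$$
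Lemma 3 with constant paths therefore gives
$$\bar H^{\rm pm}(n,\sigma)\ge nh_\sigma-n\beta^2.\tag{5}$$

Decoupling removes the error term. The disjoint union of $k$ independent copies of the problem has Poisson parameter $kn$ and likelihood matrix $k\,1\{X_u=Y_v\}e^{W_{u,v}}$, where $X_u,Y_v$ are uniform copy labels. Its i.i.d. version is planted matching with information density $\iota+\log k$.

Replacing $(n,\iota)$ by $(kn,\iota+\log k)$ changes neither $h_\sigma$ nor $n\beta^2$. By Appendix B.1 and (5),
$$k\,\bar H^{\rm pm}(n,\sigma)\ge knh_\sigma-n\beta^2 .$$
Let $k\to\infty$. The case $\sigma=0$ follows from continuity of $\bar H^{\rm pm}$ in $\sigma$ and from $h_\sigma\ge h_0$. ∎

### C.3 Upper bound in Theorem 3.3

**Lemma 4.** *Under $\mathbb P_t$, $\operatorname{Var}\Phi\le2(1+\sigma)s^2/(n\sigma^2)$.*

*Proof.* For distinct columns, $Z\,Z_{-v-v'}\le Z_{-v}Z_{-v'}$; compare [15]. To see this, superpose a matching of the full system and one avoiding $v,v'$, and exchange them along the alternating path from $v$. Every row is covered twice, so this path avoids $v'$. The exchange is injective and preserves the product of the weights.

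It follows that adding a column decreases no $r_v$, and adding a row increases no $r_v$. The probability that $v$ is unmatched is $r_v$ times its total tag weight, and that weight is at least $\sigma$. These probabilities sum to the number of columns minus the number of rows. Hence either addition changes $\sum_vr_v$ by at most $1/\sigma$.

The function $\phi_s$ is increasing and $(s/n)$-Lipschitz, with $\phi_s(0)=0$. Adding a matched pair or an unmatched column therefore changes $\Phi$ by at most $d=s/(n\sigma)$.

The number $N$ of such units is Poisson with mean at most $n(1+\sigma)$. Expose each unit together with its weights to earlier units. The bounded differences inequality gives $\operatorname{Var}(\Phi\mid N)\le Nd^2$, and $\mathbb E[\Phi\mid N]$ is $d$-Lipschitz in $N$. Thus $\operatorname{Var}\Phi\le2d^2\,\mathbb EN$. ∎

Choose the path recursively on a grid $(t_j)$. On $[t_j,t_{j+1})$, let $R_t$ be compound Poisson with $f_{R_t}=\exp(-\mathbb E_{t_j}\Phi)$. Its mean is $\mathbb E_{t_j}\sum_vr_v/n=1$, so it is a trial variable. Taylor's theorem gives
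$$\mathbb E_tD\le\min\{1,\tfrac12\operatorname{Var}\Phi\}+\tfrac12(\mathbb E_t\Phi-\mathbb E_{t_j}\Phi)^2.$$

By their explicit description, $\mathbb P_t$ and $\mathbb P_{t_j}$ can be coupled to agree with probability $1-O(t-t_j)$, with a constant depending only on $n$ and $\sigma$. Since $\Phi\le N\min\{1,s/(n\sigma)\}$, the last term is $O(t-t_j)\min\{1,s^2\}$. Its contribution vanishes as the grid is refined.

The functional $\mathcal C$ is convex in the law of $R$, so $\int_0^1\mathcal C(R_t)\,dt\ge\mathcal C(\bar R)$. Lemmas 3 and 4 now give
$$\bar H^{\rm pm}(n,\sigma)\le nh_\sigma+n\int_0^\infty\min\Big\{1,\frac{(1+\sigma)s^2}{n\sigma^2}\Big\}\frac{ds}{s^2}=nh_\sigma+\frac{2\sqrt{n(1+\sigma)}}\sigma .$$

For any $\sigma\ge0$, apply this at $\sigma'=\sigma+n^{-1/4}$, where the last term is at most $3n^{3/4}$. Revealing the added columns shows that $\bar H^{\rm pm}(n,\sigma)\le\bar H^{\rm pm}(n,\sigma')$. Since $\Lambda_R(s)\le s$,
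$$h_{\sigma'}-h_\sigma\le\mathsf S(n^{-1/4},1)=O(n^{-1/4}\log n).$$
This completes the proof. ∎

### C.4 Proof of Corollary 2

Put $\varepsilon=\eta/4$ and $d=b\sqrt n\,e^{-\tau/2}$. Then $d\ge b^2\ge1$ and $n\mathbb E[e^{-\iota};\iota\in S]\le d$. Let $\chi(x)=\sin(\pi x/\ell)1_{[0,\ell]}(x)$. Give $\log R$ the sub-probability density $\gamma e^{-x/2}\chi(x-x_0)$, and put the remaining mass at $R=0$. Choose $\gamma$ and $x_0$ so that
$$2\gamma e^{-x_0/2}=\varepsilon=2\gamma d\,e^{(x_0+\ell)/2}.$$
Then $\gamma^2=\varepsilon^2e^{-\ell/2}/(4d)$, $\Pr[R>0]\le\varepsilon$ and $\mathbb ER\le\varepsilon/d$.

Let $g=1-f_R$, and let $\Lambda\le\Lambda_R$ be the contribution to $\Lambda_R$ from $\iota\in S$. Both functions are at most $\varepsilon$. Taylor expansion gives
$$\mathcal A_0(R)-\mathcal C(R)\ge\frac{1-\varepsilon/3}2\int_0^\infty\frac{\Lambda^2}{s^2}\,ds-\frac{1+\varepsilon}2\int_0^\infty\frac{g^2}{s^2}\,ds.\tag{6}$$

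Let $k(x)=e^{-x/2}(1-e^{-e^x})$ and $q=k*\chi$, and let $J$ have the tilted law in the statement. Direct substitution shows that:

- $e^{-y/2}g(e^y)$ is a translate of $\gamma q(y)$;
- $e^{-y/2}\Lambda(e^y)$ is a translate of $\gamma b\,\mathbb Eq(y+J)$.

The integrals in (6) are the squared $L^2$ norms of these functions. With $J'$ an independent copy of $J$,
$$\|\mathbb Eq(\cdot+J)\|^2=\|q\|^2-\tfrac12\mathbb E\|q(\cdot+J)-q(\cdot+J')\|^2\ge\|q\|^2-V\|q'\|^2.$$

The function $|\hat k(\omega)|^2=|\Gamma(-\frac12+i\omega)|^2=\pi/((\frac14+\omega^2)\cosh\pi\omega)$ decreases in $|\omega|$. By Plancherel's theorem and Chebyshev's covariance inequality,
$$\|q'\|^2/\|q\|^2\le\|\chi'\|^2/\|\chi\|^2=\pi^2/\ell^2.$$
Thus (6) is at least
$$\tfrac12\gamma^2\|q\|^2\big((1-\varepsilon/3)(1+\eta)-1-\varepsilon\big)\ge\tfrac14\eta\gamma^2\|q\|^2 .$$
For $\ell\ge1$, $\|q\|$ is bounded below by a universal constant. Substitute the value of $\gamma^2$ and apply Theorem 3.3. ∎

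## D The Gaussian models

We prove Theorem 3.4. For Gaussian databases, $\iota$ is distributed as $\zeta+\sum_i\rho_i(U_i^2-V_i^2)/2$ with independent standard normal $U_i,V_i$. So
$$\mathbb Ee^{-\lambda\iota}=e^{-\lambda\zeta}\prod_i(1-\lambda^2\rho_i^2)^{-1/2}.$$
The hypothesis gives $\sum_i\rho_i^4=O(1)$. In both models, therefore,
$$\log\mathbb Ee^{-\lambda\iota}=-\lambda(1-\lambda)\zeta+O(1)\qquad(0\le\lambda\le1),\tag{7}$$
and the first two derivatives of the error term are also $O(1)$. Fix $\delta\in(0,1)$.

**Converse.** Let $g=\sqrt{(1-\delta)\Delta/\zeta}$ and tilt the law of $\iota$ by $e^{-(1-g)\iota/2}$. The tilted mean is $g\zeta+O(1)$ and the tilted variance is $2\zeta+O(1)$. So $S=[g\zeta-3\sqrt\zeta,\ g\zeta+3\sqrt\zeta]$ has tilted probability at least $1/2$.

Apply Corollary 2 to this set with Poisson mean $n/2$. By (7),
$$\log b\ge\frac{\log n}2-\frac{(1-g^2)\zeta}4-\frac{g^2\zeta}2-O(\sqrt\Delta)=\frac{\delta\Delta}4-O(\sqrt\Delta)\to\infty,$$
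and $\log b\le\Delta/4+O(1)$. Since $V\le9\zeta$, we may take $\ell=6\pi\sqrt\zeta$ and $\eta=1$. This gives
$$\bar H(n/2,0)\ge\sqrt n\exp\big(g\zeta/2-O(\sqrt\zeta+\Delta)\big).$$
The entropy $H(j)$ is increasing and at most $j\log j$, so $H(n)\ge\bar H(n/2,0)-o(1)$. Apply (3), and note that $\sqrt\zeta+\Delta=o(\sqrt{\Delta\log n})$. Letting $\delta\to0$ proves the lower bound.

**Achievability.** We use the split into atypicality and misalignment despite typicality from [11]. Let $g=\sqrt{(1+\delta)\Delta/\zeta}$ and $\tau=g\zeta$. Suppose maximum likelihood makes exactly $k$ errors. Let $\Sigma$ and $\Sigma'$ be the total true and false scores of the $k$ users involved. Either $\Sigma\le k\tau$, or $\Sigma'\ge\Sigma>k\tau$.

By (7) with $\lambda=(1-g)/2$, the probability that some set of $k$ users has $\Sigma\le k\tau$ is at most
$$\binom nk e^{-k(1-g)^2\zeta/4+O(k)}\le\big(C\sqrt n\,e^{\tau/2}/k\big)^k.$$

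For the second event, fix a misalignment and put $\lambda=(1+g)/2$. Markov's inequality bounds its probability by
$$\mathbb Ee^{\lambda(\Sigma'-\Sigma)+g(\Sigma-k\tau)}=e^{-gk\tau}\,\mathbb E_0e^{\lambda(\Sigma+\Sigma')}.$$
For planted matching, the last expectation is $e^{-k(1-g^2)\zeta/2}$.

For databases, let $T$ be the operator with kernel $L^\lambda$. A cycle of $j\ge2$ pairs contributes $\operatorname{tr}(TT^*)^j\le(\operatorname{tr}(TT^*)^2)^{j/2}$. A Gaussian integral over the four-cycle gives
$$\operatorname{tr}(TT^*)^2=\prod_i\frac{(1-\rho_i^2)^{1/2-g}}{(1+g\rho_i^2)\sqrt{1-g^2\rho_i^2}}=e^{-(1-g^2)\zeta+O(1)}.$$

Summing over at most $n^k$ misalignments, the second event has probability at most $e^{-k(\delta\Delta/2-O(1))}$ in both models. For large $n$ and $k\ge2C\sqrt n\,e^{\tau/2}$, the probability of exactly $k$ errors is thus at most $2^{1-k}$. The expected number of errors is $O(\sqrt n\,e^{\tau/2})$. Let $\delta\to0$. ∎

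## E An example for the number of errors

Let $n$ be prime and consider the balanced problem. With probability $1/2$, both features are blank. Otherwise $X$ is a uniform point of the projective plane of order $n$, and $Y$ is a uniform line through it. The density $L$ has two positive values: a *light* value on blank pairs and a *heavy* value on incident pairs. A false pair is light with probability $1/4$ and heavy with probability $(1+o(1))/(4n)$.

**Databases.** Maximum likelihood can misalign a non-blank user only along an alternating cycle of heavy pairs. Let $T$ be the normalized incidence operator of the plane. The eigenvalues of $TT^*$ are $1$ and $n/(n+1)^2$, the latter with multiplicity $n^2+n$. Hence $\operatorname{tr}(TT^*)^j\le2$ for $j\ge2$.

The incidence density is at most $1/n$, so the expected number of users on heavy cycles of $j$ pairs is at most $2^{-j}\operatorname{tr}(TT^*)^j$. Summing over $j$ gives $\operatorname{err}^{\rm db}(n)\le n/2+1$.

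**Planted matching.** If the true pair of $u$ is light, then with probability $1-o(1)$ the user $u$ can swap partners with at least $n/50$ others using only light pairs. Fix the observation and a guess for $u$. The swaps preserve the likelihood, and the matchings they produce from those that agree with the guess are all distinct. So the probability that $u$ has a light true pair and is guessed correctly is $o(1)$.

With probability bounded away from zero, row $u$ has exactly two heavy entries, $(u,M(u))$ and $(u,M(u'))$, while $(u',M(u'))$ and $(u',M(u))$ are light. On this event, swapping the two partners is a likelihood-preserving involution. Any guess for $u$ then fails with conditional probability at least $1/2$.

Hence $\operatorname{err}^{\rm pm}(n)\ge(1/2+c)n$ for some $c>0$ and all large prime $n$, which exceeds $\operatorname{err}^{\rm db}(n)$.
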